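\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\qed\par\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ga}[2]{\langle #1\rangle_{#2}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{Universally Attainable Equivocation Rates, and Secrecy from a Capacity Gap Alone}
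\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
The universal codes of Hayashi and Matsumoto are decodable or secret according to the value of one mutual information, whose input distribution is fixed in advance. We show how far this restriction can be removed when there is no common message. For $d+1$ input letters and any given finite output alphabets, one code sequence is decodable on every memoryless channel of capacity at least $C+\varepsilon$ and strongly secret on every one of capacity at most $C$, at rate $c_d\,\varepsilon/\log^{3d}(1/\varepsilon)$, where $\varepsilon\le1/2$. No rate above $\varepsilon$ is possible for all output alphabets, and the single-letter rate is zero when $C>0$ and $\varepsilon$ is small. We also show that a smooth function on a smooth family of channels is, locally and up to an additive constant, the leakage rate of one code sequence whenever its gradient is interior to a single-letter convex set. Gradients outside that set are impossible, and an example shows that the result cannot be made global.
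\end{abstract}

\section{Introduction}\label{sec1}
In the wiretap channel \cite{wyner} and the broadcast channel with confidential messages (BCC) \cite{ck}, Alice sends a message that Bob must decode and that Eve must not learn. A code is called universal if it does not depend on the two channels. Hayashi and Matsumoto \cite{hm11} built universal codes for the BCC from those of K\"orner and Sgarro \cite{ks}. They fix a Markov chain $U\to V\to X$ and rates $R_{\mathrm s}<R_{\mathrm p}$. Apart from the conditions for the common message, the error exponent is positive if $I(V;Y|U)>R_{\mathrm p}$, and the information exponent is positive if $I(V;Z|U)<R_{\mathrm p}-R_{\mathrm s}$. Above the latter threshold, the leakage rate is at most the excess. The information exponent was later improved \cite{hm16,ptm}, with the same thresholds.

Suppose that Bob's channel is known to lie in a set $\cA$ and Eve's in a set $\cE$. Without a common message, these thresholds allow the secret rate
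\begin{equation}
R_1(\cA,\cE)=\sup_{U\to V\to X}\Bigl[\inf_{\cA}I(V;Y|U)-\sup_{\cE}I(V;Z|U)\Bigr].\label{eq:R1}
\end{equation}
With $U$ constant, this is the lower bound of Liang et al.\ \cite{liang} for the compound wiretap channel. They also gave the secrecy capacity of the worst pair of channels as an upper bound. The lower bound is tight when all of Eve's channels are degraded versions of, or noisier than, all of Bob's \cite{liang,sl}. Chia and El Gamal \cite{ceg} gave better schemes for three receivers. For general sets a multi-letter formula is known \cite{bbs}, but it does not say which multi-letter inputs are good.

The codes behind (\ref{eq:R1}) need one input distribution that suits all the channels. Suppose, however, that Alice knows only that Bob's capacity is at least $C+\varepsilon$ and that Eve's is at most $C$. For reliability alone, ignorance of the best input distribution costs a bounded factor \cite{sf}. For secrecy this loss can swallow Bob's whole advantage, and we shall see that (\ref{eq:R1}) is zero for $C>0$ and small $\varepsilon$. Alice could repeat the secret in one time slot for each point of a net of input distributions. The rate is then divided by the size of the net, which is a power of $1/\varepsilon$.

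In this paper we prove the following, always for discrete memoryless channels and without a common message.
\begin{itemize}
\item A capacity gap $\varepsilon\le1/2$ alone gives the secret rate $c_d\,\varepsilon/\log^{3d}(1/\varepsilon)$, where $d+1$ is the input alphabet size. The constant does not depend on $C$ or on the output alphabets. The upper bound is $\varepsilon$ (Theorem \ref{thm:cap}).
\item On a smooth family of channels, the functions $I(V;Y|U)$ constrain a smooth leakage rate locally only through its gradient, apart from a boundary case (Theorem \ref{thm:local}). Consequently, under an interior condition, the worst-pair bound is asymptotically attained for small sets of channels on the two sides of a smooth surface (Corollary \ref{cor:gamma}).
\item Globally there is a further constraint, valid for all codes. For example, with four input letters no positive multiple of the capacity is a leakage rate (Theorem \ref{thm:kink}).
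\end{itemize}
To our knowledge these results are new.

Our method is to use the leakage of one wiretap code as the channel of another. A wiretap code applies a ramp function to a mutual information, and time sharing forms averages. These two monotone operations turn out to suffice for products, and even for solving implicit equations, as long as the result is added to a dominant monotone term.

Several ingredients have precedents. Ramp schemes are superposed to obtain a function of one variable by Farr\`as et al.\ \cite{fhkp}. Lemma \ref{lem:union} is a version of the AND/OR composition of Benaloh and Leichter \cite{bl}. Writing products as sums of powers of linear forms is standard in approximation theory \cite{pinkus}, and simulating negation monotonically on a thin slice goes back to Berkowitz \cite{berk}. Theorem \ref{thm:kink} uses the submodularity method of secret sharing, as in \cite{cmp}.

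Section \ref{sec2} collects the known results that we use. Section \ref{sec3} studies which equivocation rates are universally attainable. Section \ref{sec4} treats the capacity gap, and Section \ref{sec5} lists what remains open.

\section{Preliminary}\label{sec2}
\subsection{Channels and single-letter functions}
Logarithms are natural. Fix $\cX=\{0,\dots,d\}$ with $d\ge1$, and let $\cW$ be the set of channels from $\cX$ to finite alphabets. We write $I(p,W)$ for the mutual information and $C(W)=\max_pI(p,W)$ for the capacity. A \emph{mixture} of channels chooses one of them at random and outputs the choice together with the output of the chosen channel.

A function on $\cW$ is \emph{basic} if it has the form
\begin{align}
B(W)&=I(V;Y|U)\nonumber\\
&=\mathbf{E}\,I(P_{X|U},W)-\mathbf{E}\,I(P_{X|V},W)\label{eq:basic}
\end{align}
for a fixed Markov chain $U\to V\to X$ of finite random variables, where $Y$ is the output of $W$. Basic functions form a convex set containing $0$, and each is affine under mixtures. If $0<\sigma<1$ and $\sigma p\le p_0$, then
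\begin{equation}
I(p_0,\cdot)-\sigma I(p,\cdot)\quad\text{is basic}.\label{eq:minus}
\end{equation}
Indeed, with probability $\sigma$ let $V=*$ and $X\sim p$, and otherwise let $V=X\sim(p_0-\sigma p)/(1-\sigma)$.

\subsection{Universal codes for confidential messages}
A code consists of a stochastic encoder for a uniform message $S_n$ and a decoder for Bob.

\begin{definition}
Let $\cA,\cE\subset\cW$ be nonempty. A rate is \emph{attainable} for $(\cA,\cE)$ if, for all finite alphabets $\cY$ and $\cZ$, there is a sequence of codes of that rate with the following properties. The maximum error probability tends to zero uniformly over the channels $\cX\to\cY$ in $\cA$, and $I(S_n;Z^n)$ tends to zero uniformly over the channels $\cX\to\cZ$ in $\cE$. The supremum of the attainable rates is $R(\cA,\cE)$.
\end{definition}

We use the following special case of the theorem of Hayashi and Matsumoto.

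\begin{theorem}\label{thm:hm}\cite{hm11,hm16}
Fix a finite pair $(V,X)$, finite alphabets $\cY,\cZ$, rates $0<R_{\mathrm s}<R_{\mathrm p}$ and $\delta>0$. There is a sequence of codes of rate $R_{\mathrm s}$ whose maximum error probability decays exponentially, uniformly over the channels with $I(V;Y)\ge R_{\mathrm p}+\delta$, and for which $I(S_n;Z^n)$ decays exponentially, uniformly over the channels with $I(V;Z)\le R_{\mathrm p}-R_{\mathrm s}-\delta$.
\end{theorem}

The converse of Csisz\'ar and K\"orner \cite{ck} gives the worst-pair bound \cite{liang}: for $W\in\cA$ and $W'\in\cE$,
\begin{equation}
R(\cA,\cE)\le\sup_{B\text{ basic}}[B(W)-B(W')].\label{eq:pair}
\end{equation}

\subsection{Polynomial approximation}
\begin{proposition}\label{prop:poly}\cite{dl}
Let $\mathcal{P}$ be the space of polynomials in $d$ variables of degree less than $2N$ in each variable.

(a) There is a linear map $\Pi:C([-1,1]^d)\to\mathcal{P}$, of norm at most $3^d$ for the supremum norm, that fixes all polynomials of degree at most $N$ in each variable.

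(b) If $P\in\mathcal{P}$ and $|P|\le1$ on $[-1,1]^d$, then $|P(w)|\le e^{2d}$ for complex $w$ with $|w|_\infty\le1/N$.
\end{proposition}
Part (a) is the de la Vall\'ee Poussin mean in each variable. Part (b) is Bernstein's growth bound in each variable: a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ has modulus at most $(|z|+\sqrt{1+|z|^2})^m\le e^{m|z|}$ at $z$.

\section{Universally attainable equivocation rates}\label{sec3}
\subsection{Leakage functions}
\begin{definition}
A pair $(S,X^n)$ of finite random variables defines the \emph{$n$-letter function} $W\mapsto I(S;Y^n)/n$, where $Y^n$ is the output of $W^n$. A \emph{leakage function} is a uniform limit on $\cW$ of such functions, with $n$ arbitrary. The set of leakage functions is $\cL$.
\end{definition}

\begin{lemma}\label{lem:L}
(a) For an $n$-letter function $L$ and $W,W'\in\cW$, there is a basic $B$ with $L(W)-L(W')=B(W)-B(W')$.

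(b) $\cL$ is convex, is compact in the uniform norm, and contains the basic functions. Its members do not increase when the channel is degraded.

(c) If $L\in\cL$ and $0\le a\le b$, then $\min\{L,b\}-\min\{L,a\}\in\cL$.

(d) $R(\cA,\cE)\ge\inf_{\cA}L-\sup_{\cE}L$ for every $L\in\cL$. At smaller positive rates the error probability and the leaked information decay exponentially.
\end{lemma}
\begin{pf}
(a) Replace $W'$ by $W$ one coordinate at a time. The resulting telescoping sum gives the claim with $i$ uniform on $\{1,\dots,n\}$, $X=X_i$, $U=(i,Y_1^{i-1},{Y'}_{i+1}^{n})$ and $V=(S,U)$.

(b) Concatenating independent pairs $(S,X^n)$ gives rational convex combinations. Hence $\cL$ is convex and contains the basic functions. Monotonicity is the data processing inequality. By (a) and (\ref{eq:basic}),
\[
|L(W)-L(W')|\le2\max_p|I(p,W)-I(p,W')|.
\]
If $p=(1-\tau)p_1+\tau p_2$, then $I(p,W)-(1-\tau)I(p_1,W)$ lies between $0$ and $\tau\log|\cX|+H(\tau,1-\tau)$. So the functions $I(\cdot,W)$ are equicontinuous, and $\cW$ is totally bounded in the pseudometric on the right of the display. Since $0\le L\le\log|\cX|$, the Arzel\`a--Ascoli theorem gives compactness. In particular, $\cL$ is closed under pointwise limits.

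(c) We may assume $L=I(V;Y^m)/m$. Let $\Lambda$ be a codebook of $e^{nmc+o(n)}$ independent words with law $P_V^n$, and let $J$ be a uniform index. Then, for every $W$,
\begin{equation}
I(J;Y^{nm}|\Lambda)/(nm)\to\min\{L(W),c\}.\label{eq:rc}
\end{equation}
The upper bound is immediate. For the lower bound take $0<c'<\min\{L(W),c\}$, split all but a vanishing fraction of the indices into groups of size $\lceil e^{nmc'}\rceil$, and condition on the group. The random coding theorem and Fano's inequality give a lower limit of at least $c'$.

Now let $J=(S,T)$, with $S$ and $T$ independent and uniform, of rates $b-a$ and $a$. We have
\[
I(S;Y^{nm}|\Lambda)=I(J;Y^{nm}|\Lambda)-I(T;Y^{nm}|S,\Lambda).
\]
After division by $nm$, the left side is in $\cL$ by convexity. Apply (\ref{eq:rc}) to both terms on the right.

(d) Approximate $L$ uniformly by $I(V;Y^m)/m$, and apply Theorem \ref{thm:hm} to the $m$-th extensions of the channels.
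\end{pf}

Part (d) is the direct half of the multi-letter formula \cite{bbs}. By (b), every code sequence has a subsequence whose leakage rate converges on all channels to some $L\in\cL$. Conversely, the proof of (c) with $a=0$ and $b\ge\sup L$, with time sharing over codebooks, gives encoders for a uniform message of rate $b$ whose equivocation rate is $b-L(W)$ on every $W$. Thus describing $\cL$ is the same as describing the equivocation rates that one code sequence can have.

\subsection{Arithmetic with leakage functions}
\begin{definition}
Let $F$ be a real function on $\Omega\subset\cW$. Its \emph{cost} $\kappa(F)=\kappa_\Omega(F)$ is the least $K\ge0$ such that $F-KL$ is constant on $\Omega$ for some $L\in\cL$, or $\infty$ if there is none. If $\kappa(M)\le K$, we put
\[
\ga{F}{M,K}=\inf\{\theta>0:\kappa(M\pm F/\theta)\le K\text{ for both signs}\}.
\]
\end{definition}
By Lemma \ref{lem:L}(b), the cost is subadditive and positively homogeneous, and $\{F:\kappa(F)\le K\}$ is closed under pointwise limits. Therefore $\ga{\cdot}{M,K}$ is a seminorm, possibly infinite. It vanishes on constants, and its unit ball is closed under pointwise limits. Neither quantity increases when $\Omega$ shrinks. The triangle inequality gives
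\begin{equation}
\ga{M'-M}{M,K}\le\tfrac12\ \Longrightarrow\ \ga{F}{M',K}\le2\ga{F}{M,K},\label{eq:recenter}
\end{equation}
and $\kappa(M')\le K$ in this case.

\begin{lemma}\label{lem:comp}
If $F$ takes values in $[a,b]$, $h\in C^2[a,b]$ and $h'\ge0$, then
\[
\kappa(h\circ F)\le\Bigl(h'(a)+\int_a^b|h''|\Bigr)\kappa(F).
\]
\end{lemma}
\begin{pf}
By Lemma \ref{lem:L}(c), a ramp $\min\{F,b'\}-\min\{F,a'\}$ with $a'\le b'$ has cost at most $\kappa(F)$. (Moving a negative threshold for $L$ to $0$ changes the ramp by a constant.) A step function with successive values $c_1,c_2,\dots\ge0$ is a nonnegative combination of indicators of intervals, of total weight $c_1+\sum_i[c_{i+1}-c_i]_+$. Apply this to step functions obtained by sampling $h'$, integrate, and pass to the limit.
\end{pf}

The next lemma is our main tool. It lets us evaluate a whole power series while multiplying the cost by only four.

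\begin{lemma}\label{lem:alg}
Suppose that $\kappa(M)\le K$ and $|M|\le r$ on $\Omega$, where $r>0$. There is a real Banach algebra of functions on $\Omega$, with $\|1\|=1$ and $\sup|F|\le\|F\|$, such that
\begin{align}
\|F\|&\le11\max\{r\ga{F}{M,K},\ \sup|F|\},\label{eq:in}\\
\ga{F}{M,4K}&\le\|F\|/r.\label{eq:out}
\end{align}
\end{lemma}
\begin{pf}
Call $f$ a generator if $\sup|f|\le1$ and $\ga{rf}{M,K}\le1$. Take generators $f_1,\dots,f_m$, repetitions allowed, and independent uniform signs $\sigma_i$. The function
\[
F_\sigma=M+\frac rm\sum_i\sigma_if_i
\]
has cost at most $K$ and values in $[-2r,2r]$. On this interval let
\[
h_\sigma(u)=u\pm\sigma_1\cdots\sigma_m\frac{u^m}{m(2r)^{m-1}}.
\]
Then $0\le h_\sigma'\le2$ and $\int|h_\sigma''|\le2$, so $\kappa(h_\sigma\circ F_\sigma)\le4K$ by Lemma \ref{lem:comp}. In the expansion of $\mathbf{E}[\sigma_1\cdots\sigma_mF_\sigma^m]$, only the terms that use every $\sigma_if_i$ once survive. Hence
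\[
\mathbf{E}\,h_\sigma(F_\sigma)=M\pm\frac{m!}{m^{m+1}2^{m-1}}\,rf_1\cdots f_m .
\]
The fraction is at least $(4e)^{-m}\ge11^{-m}$. Thus
\begin{equation}
\ga{f_1\cdots f_m}{M,4K}\le11^m/r.\label{eq:prod}
\end{equation}

Define $\|F\|$ as the infimum of $\sum_i|c_i|11^{m_i}$ over all representations $F=\sum_ic_i\pi_i$, where $\pi_i$ is a product of $m_i\ge0$ generators. This norm is submultiplicative and dominates the supremum. The functions of finite norm form a complete space, because representations of the terms of an absolutely convergent series can be concatenated. Inequality (\ref{eq:out}) follows from (\ref{eq:prod}). For (\ref{eq:in}), note that a nonzero $F$ divided by the maximum on the right is a generator.
\end{pf}

\subsection{Local characterization}
A \emph{smooth family} is a $C^\infty$ map $\theta\mapsto W_\theta$ from an open subset of $\mathbf{R}^k$ to the channels with a fixed output alphabet, in which every transition probability is either identically zero or everywhere positive. We regard functions of $W_\theta$ as functions of $\theta$. Fix $\theta_0$ and put
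\[
\cK=\text{closure of }\{\nabla B(\theta_0):B\text{ basic}\}.
\]
Near $\theta_0$, the first and second derivatives of an output probability $q$ are $O(q)$, uniformly in the input distribution. So the basic functions have uniformly bounded first and second derivatives there. The set $\cK$ is therefore compact and convex, and it contains $0$. For fixed $v$ and $\tau\downarrow0$,
\begin{equation}
\sup_B[B(\theta_0+\tau v)-B(\theta_0)]=\tau\max_{g\in\cK}g\cdot v+O(\tau^2).\label{eq:support}
\end{equation}

\begin{theorem}\label{thm:local}
Consider a smooth family.

(a) If $L\in\cL$ is differentiable at $\theta_0$, then $\nabla L(\theta_0)\in\cK$.

(b) If $\Phi$ is $C^\infty$ near $\theta_0$ and $\nabla\Phi(\theta_0)$ is interior to $\cK$, then there is $L\in\cL$ such that $L-\Phi$ is constant on a neighborhood of $\theta_0$.
\end{theorem}
\begin{pf}
(a) Lemma \ref{lem:L}(a) and (\ref{eq:support}) give $\nabla L(\theta_0)\cdot v\le\max_{g\in\cK}g\cdot v$ for every $v$.

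(b) Choose $0<a<1$ such that $\nabla\Phi(\theta_0)/a$ is interior to $\cK$. The gradients of basic functions form a convex set, so they include the interior of $\cK$. Hence there are basic $B_0,\dots,B_k$ whose gradients are the vertices of a nondegenerate simplex with barycenter $\nabla\Phi(\theta_0)/a$. Put
\[
t_j=B_j-B_j(\theta_0),\quad a'=\frac a{k+1},\quad M=a'\sum_{j=0}^kt_j .
\]
After renumbering, $t_1,\dots,t_k$ are coordinates on a neighborhood of $\theta_0$. On it,
\[
\Phi=\Phi(\theta_0)+M+\psi(t_1,\dots,t_k),
\]
where $\psi$ is smooth, $\psi(0)=0$ and $\nabla\psi(0)=0$. For small $r$, let $\Omega$ be the part of this neighborhood where all $|t_j|\le r$. On $\Omega$ we have $\kappa(M)\le a$ and $|M|\le r$. We use Lemma \ref{lem:alg} with $K=4$.

Let $f(u)$ be $\cos(\nu u/r)$ or $\sin(\nu u/r)$, with an integer $\nu\ge0$. Lemma \ref{lem:comp} applied to $u\pm r(1+\nu)^{-2}f(u)$ on $[-r,r]$ gives
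\[
\kappa\bigl(M\pm a'r(1+\nu)^{-2}f(t_j)\bigr)\le4 .
\]
So $\|f(t_j)\|\le11(1+\nu)^2/a'$ by (\ref{eq:in}).

Fix a smooth $\chi$ that equals $1$ on $[-1,1]^k$ and is supported in $(-2,2)^k$. Every derivative of $v\mapsto\chi(v)\psi(rv)$, including the zeroth, is $O(r^2)$. Its Fourier coefficients on $[-\pi,\pi]^k$ are therefore $O(r^2\prod_j(1+\nu_j)^{-4})$. Summing the Fourier series in the algebra gives $\|\psi\|=O(r^2)$. By (\ref{eq:out}), $\ga{\psi}{M,16}\le\tau$ for some positive $\tau=O(r)$. Writing
\[
M+\psi=(1-\tau)M+\tau(M+\psi/\tau),
\]
we obtain $\kappa(\Phi)\le a+16\tau$, which is at most $1$ for small $r$.
\end{pf}

\begin{corollary}\label{cor:gamma}
On a smooth family, let $\Phi$ be smooth with $\Phi(\theta_0)=0$ and $\nabla\Phi(\theta_0)\ne0$. Assume that some positive multiple of $\nabla\Phi(\theta_0)$ is interior to $\cK$. Put $\gamma=\max\{c:c\nabla\Phi(\theta_0)\in\cK\}$ and
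\begin{align*}
\cA&=\{W_\theta:|\theta-\theta_0|\le r,\ \Phi(\theta)\ge\varepsilon\},\\
\cE&=\{W_\theta:|\theta-\theta_0|\le r,\ \Phi(\theta)\le0\}.
\end{align*}
For every $\delta>0$ and every sufficiently small $r>0$, we have $|R(\cA,\cE)/\varepsilon-\gamma|\le\delta$ for all sufficiently small $\varepsilon>0$.
\end{corollary}
\begin{pf}
By convexity, $c\nabla\Phi(\theta_0)$ is interior to $\cK$ for all $0<c<\gamma$. Theorem \ref{thm:local}(b) for $c\Phi$ and Lemma \ref{lem:L}(d) give $R\ge c\varepsilon$ when $r$ is small.

For the upper bound, take an outer normal $v\neq0$ of $\cK$ at $\gamma\nabla\Phi(\theta_0)$. The interior condition forces $\nabla\Phi(\theta_0)\cdot v>0$, and we normalize this product to $1$. Then $W_{\theta_0+\tau v}\in\cA$ for some $\tau=\varepsilon+O(\varepsilon^2)$, and $W_{\theta_0}\in\cE$. Now (\ref{eq:pair}) and (\ref{eq:support}) give $R\le\gamma\varepsilon+O(\varepsilon^2)$.
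\end{pf}

\subsection{An example and a global constraint}
Let $d=3$ and write the input as $(i,b)\in\{1,2\}\times\{0,1\}$. The channel $W^{(j)}$ outputs $b$ if $i=j$, and a fair coin otherwise. Let $W_{s,t}$ be the mixture of $W^{(1)}$, $W^{(2)}$ and a constant channel, with weights $s$, $t$ and $1-s-t$. Then
\begin{equation}
C(W_{s,t})=\max\{s,t\}\log2.\label{eq:max}
\end{equation}
Indeed, a fixed $i$ and a uniform $b$ attain $s\log2$ or $t\log2$. These are also the divergences of the rows from the output law in which the bit is a fair coin.

Basic functions are linear in $(s,t)$, nonnegative, and bounded by (\ref{eq:max}). So at every interior parameter, $\cK$ is the triangle with vertices $(0,0)$, $(\log2,0)$ and $(0,\log2)$. For $\Phi=s^2+t^2-1/8$ and $\theta_0=(1/4,1/4)$, Corollary \ref{cor:gamma} applies with $\gamma=\log2$. In contrast, $R_1(\cA,\cE)=0$ for small $\varepsilon$, since the midpoint of two parameters of $\cA$ is then a parameter of $\cE$.

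\begin{theorem}\label{thm:kink}
For this family let $L\in\cL$ and $c,\delta>0$. Suppose that on $[0,1/2]^2$ the function $L(W_{s,t})-c|s-t|$ is within $c\delta$ of an affine function. Then $c\lfloor1/(8\delta)\rfloor\le\log2$.
\end{theorem}
\begin{pf}
Put $h=4\delta$, $m=\lfloor1/(2h)\rfloor$ and $D(s,t)=[L(W_{s+h,t})-L(W_{s,t})]/h$. We claim that every $L\in\cL$ satisfies
\begin{equation}
\sum_{i=0}^{m-1}[D(ih,ih)-D(ih,ih+h)]\le\log2.\label{eq:chain}
\end{equation}
It suffices to treat an $n$-letter function. Write it as $G-G'$, where $G=I(X^n;Y^n)/n$ and $G'=I(X^n;Y^n|S)/n$. If $\tilde Y_l$ is the output of $W^{(1)}$ on $X_l$, then
\[
\partial_sG=\frac1n\sum_l\bigl[H(\tilde Y_l|(Y_{l'})_{l'\ne l})-H(\tilde Y_l|X_l)\bigr].
\]
This lies in $[0,\log2]$. It is nonincreasing in $s$ and in $t$, because lowering either parameter degrades the channel. The same holds for $\partial_sG'$. The points $(0,0),(0,h),(h,h),(h,2h),\dots$ increase coordinatewise. Hence $G$ contributes at most $\log2$ to (\ref{eq:chain}), and $-G'$ contributes at most $0$.

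In each summand of (\ref{eq:chain}), $c|s-t|$ contributes $2c$, the affine function contributes $0$, and the error is at most $4c\delta/h=c$. Thus $cm\le\log2$.
\end{pf}

\begin{remark}
Letting $\delta\to0$ shows that no positive multiple of (\ref{eq:max}) is a leakage function, even up to a constant. Moreover, the analytic function
\[
\Bigl[\tfrac13(s+t)+\tfrac14\sqrt{(s-t)^2+40^{-2}}\Bigr]\log2
\]
has its gradient interior to $\cK$ everywhere, but Theorem \ref{thm:kink} with $\delta=1/40$ excludes it on $[0,1/2]^2$. So Theorem \ref{thm:local}(b) is false without the restriction to a neighborhood.
\end{remark}

\section{Universal coding when only the capacities are known}\label{sec4}
\subsection{The attainable rate}
For $C\ge0$ and $0<\varepsilon\le1/2$ with $C+\varepsilon\le\log|\cX|$, let
\[
\cA=\{W:C(W)\ge C+\varepsilon\},\quad\cE=\{W:C(W)\le C\}.
\]

\begin{theorem}\label{thm:cap}
There is $c_d>0$, depending only on $d=|\cX|-1$, such that
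\[
\frac{c_d\,\varepsilon}{\log^{3d}(1/\varepsilon)}\le R(\cA,\cE)\le\varepsilon .
\]
On the other hand, for each $0<C<\log|\cX|$ we have $R_1(\cA,\cE)=0$ for all sufficiently small $\varepsilon$.
\end{theorem}

\begin{pf}[Proof of the two upper bounds]
For erasure channels $W,W'$ of capacities $C+\varepsilon$ and $C$, we have $B(W)-B(W')=\varepsilon I(V;X|U)/\log|\cX|\le\varepsilon$. Apply (\ref{eq:pair}).

Next let $\bar p$ be uniform, and let $W'$ be any channel for which $\bar p$ is not optimal. A mixture $W$ of the noiseless channel, $W'$ and a constant channel has $I(p,W)=\tau H(p)+\sigma I(p,W')$. Choose a small $\sigma>0$ and then $\tau$ so that $I(\bar p,W)=C$. Since $\bar p$ is a critical point of $H$, it is not optimal for $W$. Thus $C(W)>C$.

If $\varepsilon\le C(W)-C$, all $d+1$ cyclic input shifts of $W$ lie in $\cA$. Their equal mixture $\bar W$ has capacity $C$, by symmetry and concavity, so $\bar W\in\cE$. Every basic function takes at $\bar W$ the average of its values at the shifts. Hence $R_1=0$.
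\end{pf}

Theorem \ref{thm:local} does not give the lower bound. The set $\cW$ is infinite dimensional, and the capacity is not smooth on it. We shall maximize $I(p,W)$ over one coordinate of $p$ at a time inside the algebra of Lemma \ref{lem:alg}. Before each step we sort Bob's channels by the size of the curvature.

\subsection{Elimination of one variable}
Put $\ell=\log(1/\varepsilon)$. For $A,E\subset\cW$ define
\[
\sep(A,E)=\inf\{\kappa_{A\cup E}(F):\inf_AF-\sup_EF\ge\varepsilon/2\},
\]
with value $0$ if either set is empty.

\begin{lemma}\label{lem:union}
$\sep$ is subadditive under finite unions in each argument.
\end{lemma}
\begin{pf}
Extend a separating function to $\cW$ as $KL+\text{const}$, and apply a ramp. At no extra cost, it then takes values in $[0,\varepsilon/2]$, equals $\varepsilon/2$ on the first set, and vanishes on the second. The sum of $m$ such functions for $(A_i,E)$ is at least $\varepsilon/2$ on $\bigcup A_i$ and is $0$ on $E$. The sum of $m$ such functions for $(A,E_i)$ is $m\varepsilon/2$ on $A$ and at most $(m-1)\varepsilon/2$ on $\bigcup E_i$.
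\end{pf}

Let $\mathbf{D}$ be the open complex unit disc, and write $|x|_Q=(x^TQx)^{1/2}$.

\begin{definition}
An \emph{$(\eta,K)$-system in $j$ variables} for $(A,E)$ assigns to each $W\in A\cup E$ a holomorphic function $g(u)=\sum_\alpha t_\alpha(W)u^\alpha$ on $\mathbf{D}^j$ with real coefficients. With $M=t_0$ and $Q=-\nabla^2g(0)$, we require the following.

(S1) On $A\cup E$, $\kappa(M)\le K$ and $\ga{t_\alpha}{M,K}\le\eta$ for all $\alpha\ne0$.

(S2) For every $W$, $(\varepsilon/\eta)\Id\preceq Q\preceq\Id$, and
\[
|x^T(\nabla^2g(u)+Q)y|\le\eta|x|_Q|y|_Q
\]
for all $u\in\mathbf{D}^j$ and $x,y\in\mathbf{R}^j$.

(S3) For $W\in E$, $g\le0$ at all real points. For $W\in A$, $g$ has a real critical point $u^*$ with $|u^*|_\infty\le\eta$ and $\varepsilon/2\le g(u^*)\le\varepsilon$.
\end{definition}
These conditions become weaker as $\eta$ grows.

\begin{lemma}\label{lem:elim}
For each $j\ge0$ there are $\eta_j\in(0,1/4]$ and $b_j<\infty$, depending only on $j$, such that $\sep(A,E)\le b_jK\ell^j$ whenever $(A,E)$ has an $(\eta_j,K)$-system in $j$ variables.
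\end{lemma}
\begin{pf}
For $j=0$ the function $M$ separates the sets. Let $j\ge1$, and let $\eta=\eta_j$ be sufficiently small in terms of $j$ and $\eta_{j-1}$. In this proof, implied constants depend only on $j$.

\emph{Step 1: sorting Bob's channels.}
Partition $A$ by the position of a largest diagonal entry of $Q$, and by the number $\lambda=(\varepsilon/\eta)(1+\eta)^m$, $m=0,1,\dots$, for which that entry lies in $[\lambda,(1+\eta)\lambda)$. There are $O(\ell/\eta)$ cells. Fix a cell $A'$ and renumber the variables so that the entry is $Q_{11}$.

On $A'$ the entries of $Q$ have modulus at most $2\lambda$, and by (S2) those of $\nabla^2g(u)$ have modulus at most $4\lambda$. Expand $g$ about $u^*$ and use $\varepsilon\le\eta\lambda$. On $A'$ we get
\begin{equation}
|M|,\ |\partial_ag(0)|,\ |Q_{11}-\lambda|=O(\eta\lambda),\qquad|Q_{ab}|=O(\lambda)\label{eq:small}
\end{equation}
for all indices $a,b$.

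\emph{Step 2: removing distant channels of Eve.}
Suppose that $\ga{F}{M,K}\le1$ and that $|M|,|F|\le s$ on $A'$, where $s\ge\varepsilon$. Then $M\pm F\ge-2s$ on $A'$. So, for each sign, $A'$ is separated at cost $K$ from the part of $E$ where $M\pm F<-3s$. On the rest of $E$ we have $M-|F|\ge-3s$ and, by (S3), $M\le0$. Hence $|M|+|F|\le3s$ there.

Apply this to $\partial_ag(0)$ and $Q_{11}-\lambda$ with $s=O(\eta\lambda)$, and to $Q_{aa}$ with $s=2\lambda$. We obtain $E'\subset E$ such that $\sep(A',E\setminus E')=O(K)$ and (\ref{eq:small}) holds on $\Omega=A'\cup E'$. By (S2) and Cauchy's estimates, we also have $|t_\alpha|=O(\eta\lambda)$ on $\Omega$ for all $|\alpha|\ge3$.

\emph{Step 3: solving for the first variable.}
Use Lemma \ref{lem:alg} on $\Omega$ with $r=\lambda/\sqrt\eta$. By (S1) and (\ref{eq:in}), uniformly in $\alpha$,
\begin{align}
\|t_\alpha\|,\ \|Q_{11}-\lambda\|&=O(\sqrt\eta\,\lambda)&&(|\alpha|\ne0,2),\nonumber\\
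\|t_\alpha\|&=O(\lambda)&&(|\alpha|=2).\label{eq:norms}
\end{align}
Power series in $v=(v_2,\dots,v_j)$ with coefficients in this algebra form another Banach algebra, the norm being the sum of the norms of the coefficients. Put $\rho=\eta^{1/4}\le1/2$. On the ball $\|z\|\le1/2$ of this algebra consider $T(z)=z+\lambda^{-1}\partial_1g(z,\rho v)$. Writing $\alpha=(\alpha_1,\alpha')$, we have
\begin{align*}
\lambda T(z)={}&\partial_1g(0)+(\lambda-Q_{11})z-\rho\sum_{a\ge2}Q_{1a}v_a\\
&+\sum_{|\alpha|\ge3}\alpha_1t_\alpha z^{\alpha_1-1}(\rho v)^{\alpha'}.
\end{align*}
By (\ref{eq:norms}), $\|T(z)\|=O(\rho)$, and $T$ has Lipschitz constant $O(\sqrt\eta)$. So $T$ has a fixed point $z$ in the ball.

For fixed $W\in\Omega$ and $v\in\mathbf{D}^{j-1}$, the same estimates hold for complex numbers. Thus $z(v)$ is the only solution of $\partial_1g(z,\rho v)=0$ with $|z|\le1/2$. It is real when $v$ is real. Define
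\[
\hat g(v)=g(z(v),\rho v).
\]

\emph{Step 4: $\hat g$ is an $(O(\sqrt\eta),4K)$-system for $(A',E')$.}
By (\ref{eq:norms}),
\[
\|\hat g-M\|\le\sum_{\alpha\ne0}2^{-|\alpha|}\|t_\alpha\|=O(\lambda).
\]
By (\ref{eq:out}), every coefficient $F$ of $\hat g-M$, including the constant one, has $\ga{F}{M,4K}=O(\sqrt\eta)$. Now (\ref{eq:recenter}) with $M'=\hat g(0)$ gives (S1).

On $E'$, condition (S3) is inherited from $g$. On $A'$, write $u^*=(u_1^*,\rho v^*)$. Then $|v^*|_\infty\le\eta^{3/4}$, and $z(v^*)=u_1^*$ by uniqueness. So $v^*$ is a critical point of $\hat g$ with value $g(u^*)$.

For (S2), let $H=-\nabla^2g(z(v),\rho v)$. Implicit differentiation gives $-\nabla^2\hat g(v)=\rho^2\Gamma(v)$, where $\Gamma(v)$ is the Schur complement of $H_{11}$ in $H$. Let $\Gamma_0$ be the Schur complement of $Q_{11}$ in $Q$. It satisfies $(\varepsilon/\eta)\Id\preceq\Gamma_0\preceq\Id$. Extend $x\in\mathbf{R}^{j-1}$ to $\hat x\in\mathbf{R}^j$ by a first coordinate such that $e_1^TQ\hat x=0$. Then $\hat x^TQ\hat y=x^T\Gamma_0y$, and
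\[
x^T\Gamma(v)y=\hat x^TH\hat y-\frac{(e_1^TH\hat x)(e_1^TH\hat y)}{H_{11}}.
\]
By (S2) for $g$, we have $|H_{11}|\ge(1-\eta)Q_{11}$ and $|e_1^TH\hat x|\le\eta\sqrt{Q_{11}}\,|x|_{\Gamma_0}$. Therefore
\[
|x^T(\Gamma(v)-\Gamma_0)y|\le2\eta|x|_{\Gamma_0}|y|_{\Gamma_0}.
\]
In particular, $\Gamma_0/2\preceq\Gamma(0)\preceq2\Gamma_0$. So $\hat Q=\rho^2\Gamma(0)$ lies between $(\varepsilon/(2\sqrt\eta))\Id$ and $\Id$, and $\hat g$ satisfies the second part of (S2) with the constant $8\eta$.

Choose $\eta$ so that the parameter $O(\sqrt\eta)$ of Step 4 is at most $\eta_{j-1}$. By induction, $\sep(A',E')\le4b_{j-1}K\ell^{j-1}$. Lemma \ref{lem:union} lets us add the cost of Step 2 and sum over the cells of Step 1.
\end{pf}

\subsection{Construction of the code}
\begin{pf}[Proof of the lower bound in Theorem \ref{thm:cap}]
Let $\eta=\eta_d$ and $N=\lceil2\ell\rceil$. Implied constants now depend only on $d$. Since $R(\cA,\cE)$ is nondecreasing in $\varepsilon$, we may assume that $\varepsilon$ is smaller than a constant depending on $d$. Fix $\beta=\eta/(2(3e^2)^d)$.

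\emph{Step 1: grouping the input distributions.}
Let $\cA_0$ be the set of channels of capacity exactly $C+\varepsilon$. For $W\in\cA_0$ choose an optimal input $p^*$, and put $p^W=(1-\varepsilon^2)p^*+\varepsilon^2\bar p$. By concavity,
\begin{equation}
I(p^W,W)\ge C+\varepsilon-O(\varepsilon^2).\label{eq:pW}
\end{equation}
Group the channels of $\cA_0$ by a most likely letter of $p^W$, and by the integers $\lfloor(N/\xi)\log p^W(i)\rfloor$ for the other $d$ letters $i$. Here $\xi>0$ is a small constant. Since $p^W(i)\ge\varepsilon^2/(d+1)$, there are $O(\ell^{2d})$ groups.

Fix a group $A$, call its most likely letter $0$, and let $p_0$ be $p^W$ for one of its members. With $\delta_i$ the point mass at $i$, define
\[
p_w=p_0+\frac1{4d}\sum_{i=1}^dw_i\,p_0(i)(\delta_i-\delta_0).
\]
Each $W\in A$ has $p^W=p_w$ for some real $w=O(\xi/N)$. We fix $\xi$ so small that
\begin{equation}
p^W=p_{\beta u^\circ/N}\quad\text{with }|u^\circ|_2\le\eta/2.\label{eq:ucirc}
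\end{equation}
We shall construct an $(\eta,2)$-system in $d$ variables for $(A,\cE)$.

\emph{Step 2: analytic estimates.}
Take any $W\in\cW$. Let $q_w=p_wW$, and delete the output letters with $q_0(y)=0$. For complex $w$ we have $|p_w-p_0|\le|w|_\infty p_0/4$ at each letter, and hence $|q_w-q_0|\le|w|_\infty q_0/4$. So
\[
J(w)=\sum_xp_w(x)D(W(\cdot|x)\|q_0)-\sum_yq_w(y)\log\frac{q_w(y)}{q_0(y)}
\]
is holomorphic for $|w|_\infty<4$, and is $O(1)$ for $|w|_\infty\le3$. At real points it equals $I(p_w,W)$.

With the constant vectors $a_y=\nabla_wq_w(y)$, we have
\[
-\nabla^2J(w)=\sum_ya_ya_y^T/q_w(y).
\]
Put $Q_0=-\nabla^2J(0)$, whose entries are $O(1)$. For $|w|_\infty\le1$ we have $|q_0/q_w-1|\le|w|_\infty$. The Cauchy--Schwarz inequality then gives, for real $x,x'$,
\begin{equation}
|x^T(\nabla^2J(w)+Q_0)x'|\le|w|_\infty|x|_{Q_0}|x'|_{Q_0}.\label{eq:hess}
\end{equation}

Let $\tilde J=\Pi J$, with $\Pi$ from Proposition \ref{prop:poly}. Let $P$ be the Taylor series of $J$ truncated at degree $N$ in each variable. Cauchy's estimates give $J-P=O(3^{-N})=O(\varepsilon^2)$ for $|w|_\infty\le1$. Since $\tilde J-P=\Pi(J-P)$, Proposition \ref{prop:poly} yields
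\begin{equation}
\tilde J(w)-J(w)=O(\varepsilon^2)\quad\text{for complex }|w|_\infty\le1/N.\label{eq:approx}
\end{equation}

\emph{Step 3: the system.}
Define
\[
g(u)=\tilde J(\beta u/N)-\tilde J(0)+J(0)-C-\frac\varepsilon4-\frac\varepsilon\eta\sum_iu_i^2 .
\]
Then $M=I(p_0,\cdot)-C-\varepsilon/4$ has cost at most $1$. For $w\in[-1,1]^d$ we have $p_w\le2p_0$. By (\ref{eq:minus}) and subadditivity, $\kappa(M\pm J(w)/2)\le2$, that is, $\ga{J(w)}{M,2}\le2$.

By Proposition \ref{prop:poly} and Cauchy's estimates, the coefficient of $u^\alpha$ in $\tilde J(\beta u/N)$ is a linear functional of $J\in C([-1,1]^d)$ of norm at most $(3e^2)^d\beta^{|\alpha|}$. It is thus the integral of $J$ against a signed measure that does not depend on $W$. Approximating the integral by finite sums gives
\[
\ga{t_\alpha}{M,2}\le2(3e^2)^d\beta^{|\alpha|}\le\eta\qquad(\alpha\ne0).
\]
This is (S1).

By (\ref{eq:approx}), for complex $|u|_\infty\le2$,
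\begin{equation}
g(u)=J(\beta u/N)-C-\frac\varepsilon4-\frac\varepsilon\eta\sum_iu_i^2+O(\varepsilon^2).\label{eq:g}
\end{equation}
The error term is holomorphic, so its Hessian is $O(\varepsilon^2)$ on $\mathbf{D}^d$. For small $\varepsilon$ it follows that
\[
(\beta/N)^2Q_0+(\varepsilon/\eta)\Id\preceq Q\preceq\Id.
\]
Together with (\ref{eq:hess}), this bounds $|x^T(\nabla^2g(u)+Q)y|$ by $(\beta/N+O(\varepsilon))|x|_Q|y|_Q$. This proves (S2).

For $W\in\cE$, (\ref{eq:g}) gives $g\le-\varepsilon/4+O(\varepsilon^2)\le0$ at real points. For $W\in A$ and $u\in[-1,1]^d$, (\ref{eq:pW}), (\ref{eq:ucirc}) and (\ref{eq:g}) give
\begin{align*}
g(u)&\le3\varepsilon/4-(\varepsilon/\eta)|u|_2^2+O(\varepsilon^2),\\
g(u^\circ)&\ge3\varepsilon/4-\varepsilon\eta/4-O(\varepsilon^2).
\end{align*}
So a maximizer $u^*$ of $g$ on $[-1,1]^d$ has $\varepsilon/2\le g(u^*)\le\varepsilon$ and $|u^*|_2^2\le\eta^2/4+O(\varepsilon)\le\eta^2$. It is an interior point, and hence critical. This proves (S3).

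\emph{Step 4: assembling the code.}
Lemma \ref{lem:elim} gives $\sep(A,\cE)=O(\ell^d)$ for each group, so $\sep(\cA_0,\cE)=O(\ell^{3d})$ by Lemma \ref{lem:union}. Hence some $L\in\cL$ satisfies
\[
\inf_{\cA_0}L-\sup_{\cE}L\ge c_d\,\varepsilon/\ell^{3d}.
\]
Each channel of $\cA$ can be degraded to one of $\cA_0$ by erasing its output with a suitable probability. Therefore $\inf_{\cA}L=\inf_{\cA_0}L$, and Lemma \ref{lem:L}(d) completes the proof.
\end{pf}

Near a nondegenerate channel, both the logarithm and the constant disappear.

\begin{corollary}\label{cor:noloss}
Let $W_0$ have positive entries, linearly independent rows, pairwise nonproportional columns, and an optimal input $p^*$ of full support. Let $C=C(W_0)$ and $\delta>0$. Among the channels with the same output alphabet, $W_0$ has a neighborhood $\mathcal{N}$ such that $R(\cA\cap\mathcal{N},\cE\cap\mathcal{N})\ge(1-\delta)\varepsilon$ for all sufficiently small $\varepsilon$.
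\end{corollary}
\begin{pf}
Take the free entries of the channel as parameters. The Hessian of $I(\cdot,W_0)$ is nondegenerate because the rows are independent. By the implicit function theorem, the capacity is smooth near $W_0$, with gradient $g^*=\nabla I(p^*,\cdot)\in\cK$ at $W_0$. This gradient is nonzero, since $I(p^*,\cdot)$ is convex and $W_0$ does not minimize it.

The gradients $\nabla I(p,\cdot)$ at $W_0$ span the parameter space. To see this, suppose that a direction $\dot W$ annihilates all of them. Put $q=pW_0$ and $\dot q=p\dot W$. Then $\sum_y\dot q(y)\log q(y)$ is linear in $p$ on the simplex, and by homogeneity on the positive orthant. On a generic line, the affine functions $q(y)$ have distinct zeros. Analytic continuation around the zero of $q(y)$ changes the sum by $2\pi i\,\dot q(y)$. So $\dot q(y)=0$ for every $y$, and $\dot W=0$.

Let $\sigma=\min_xp^*(x)$. By (\ref{eq:minus}) and convexity, $(g^*\pm\sigma\nabla I(p,\cdot))/2\in\cK$ for every $p$. Hence $g^*/2$ is interior to $\cK$, and Corollary \ref{cor:gamma} applies with $\gamma\ge1$.
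\end{pf}

\begin{remark}
Hayashi and Matsumoto \cite{hm11} left open an upper bound on their exponents, in analogy with the one in \cite{ks}. Theorem \ref{thm:cap} restricts the form that such a bound can take. Let $C>0$, let $\varepsilon$ be small, and let the output alphabets be large enough. Our codes have a rate $R_{\mathrm s}>0$, a positive error exponent on $\cA$ and a positive information exponent on $\cE$. Yet no chain $U\to V\to X$ and no $R_{\mathrm p}$ satisfy $I(V;Y|U)\ge R_{\mathrm p}$ on $\cA$ and $I(V;Z|U)\le R_{\mathrm p}-R_{\mathrm s}$ on $\cE$. So one fixed choice of these parameters cannot even bound the region where the exponents of a universal code are positive.
\end{remark}

\section{Conclusion}\label{sec5}
A universal code for a confidential message need not commit to one input distribution. Knowledge of the two capacities suffices for a secret rate within a polylogarithmic factor of their difference. On smooth families of channels, smooth equivocation rates are characterized locally by a single-letter condition on the gradient, up to the boundary of $\cK$.

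We do not know whether the logarithmic factor in Theorem \ref{thm:cap} is necessary, and we have no global description of $\cL$. Our codes are nested several times, and we have not estimated their block lengths or the size of their exponents. The case of a positive common message rate is not treated.

\end{document}
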